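# Approximation Thresholds for Ranking with Gradually Decreasing Weights and for Supermodular Linear Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwata, Tetali, and Tripathi (2012) showed that the greedy algorithm is a factor 4 approximation for the Minimum Linear Ordering Problem with a normalized nonnegative supermodular cost. This covers Multiple Intents Ranking with non-increasing weight vectors. We determine how far the factor can be lowered in two directions.

First, fix a rational $q\in(0,1)$, and suppose that each entry of a non-increasing weight vector is at least $q$ times the previous one. We prove that it is NP-hard to achieve any constant factor below $4/(1+\sqrt q)^2$, even for geometric weights. A randomized polynomial time algorithm attains this factor in expectation.

Second, for supermodular costs on $n$ elements, we show that the greedy algorithm has ratio $4-(4\pi^2+o(1))/\ln^2 n$. Replacing $4\pi^2$ by a larger constant is NP-hard, already for Min Sum Set Cover. With $Q$ value queries and unlimited computation, where $n^2\le Q\le 2^{o(n)}$, the best ratio is $4-(4\pi^2+o(1))/\ln^2(n/\ln Q)$.

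## 1 Introduction

The Minimum Linear Ordering Problem (MLOP) of Iwata, Tetali, and Tripathi [12] takes a function $f:2^V\to\mathbb R_+$ on a set of $n$ elements. It asks for an ordering of $V$ that minimizes the sum of $f$ over all suffixes. In this paper $f$ is always supermodular with $f(\emptyset)=0$, and for this class [12] gives a factor 4 approximation.

The main example in [12] is Multiple Intents Ranking (MIR). Each hyper-edge $e$ of a hyper-graph on $V$ has nonnegative weights $w_1(e),\dots,w_{|e|}(e)$. For every $j$, it pays $w_j(e)$ times the position of its $j$-th vertex. The cost is supermodular when the weights are non-increasing. The vector $\langle1,0,\dots,0\rangle$ gives Min Sum Set Cover (MSSC), for which every constant factor below 4 is NP-hard [11].

This hardness leaves two questions open. It uses weights that drop to zero at once, whereas constant weights are handled exactly by sorting, so one may ask what happens in between. It also allows an improvement that vanishes with $n$, like the factor $2-\frac2{n+1}$ obtained in [12] for monotone submodular costs. We give a lower bound and a matching algorithm for each question.

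### 1.1 Results and Techniques

Call an MIR instance *$q$-gradual* if
$$q\,w_j(e)\le w_{j+1}(e)\le w_j(e)\qquad\text{for all } e \text{ and } 1\le j<|e|.$$
Call it *$q$-geometric* if $w_j(e)=q^{j-1}w_1(e)$ throughout. Geometric weights describe a user whom each relevant item satisfies independently with probability $1-q$, and who pays the position of the first item that does so, if there is one.

**Theorem 1.** *For every rational $q\in(0,1)$ and every $\epsilon>0$, it is NP-hard to approximate $q$-geometric MIR within $\frac{4}{(1+\sqrt q)^2}-\epsilon$.*

The reduction uses many copies of a hard covering instance, with different weights. In both cases of the reduction we bound the cost by the squared $L^2$ norm of a sum of dilates of a single function. The sum is discrete when a small cover exists and becomes an integral otherwise. This difference produces the gap.

**Theorem 2.** *For every rational $q\in(0,1)$, there is a randomized polynomial time algorithm for $q$-gradual MIR whose expected cost is at most $\frac4{(1+\sqrt q)^2}$ times the optimum.*

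The factor is therefore best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For example, the weights $2^{-j}$ and $1/j$ are both $\frac12$-gradual. Their guarantee improves from 4 to $24-16\sqrt2<1.373$, which is optimal for the former. The algorithm rounds a time-indexed linear program, using at time $t$ only the fractional prefixes of lengths between $\sqrt q\,t$ and $t$.

We next consider the dependence on $n$, the number of elements to be ordered.

**Theorem 3.** *For supermodular MLOP, the greedy algorithm has ratio at most*
$$4-\frac{4\pi^2}{\ln^2n}+O\Big(\frac{\ln\ln n}{\ln^3 n}\Big).$$
*For every $\epsilon>0$, it is NP-hard to approximate MSSC within $4-(4\pi^2+\epsilon)/\ln^2n$.*

We replace the histogram argument of [11, 12] by a Rayleigh quotient. The number 4 appears as the constant in Hardy's inequality. The second term comes from the first Dirichlet eigenvalue of an interval of length about $2\ln n$, and the hard instances are weighted according to the corresponding eigenfunction.

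Finally, we give an unconditional trade-off between queries and approximation.

**Theorem 4.** *Let $Q\ge n^2$, and suppose that $\Lambda=\ln(n/\ln Q)$ exceeds a suitable absolute constant. The best ratio for supermodular MLOP with $Q$ value queries and unlimited computation is*
$$4-\frac{4\pi^2}{\Lambda^2}\pm O\Big(\frac{\ln\Lambda}{\Lambda^3}\Big).$$
*The upper bound is deterministic. The lower bound also holds for the expected cost of randomized algorithms.*

Taking $Q=n^2$ shows that the analysis of the greedy algorithm in Theorem 3 is tight up to its error term.

### 1.2 Prior Work

**Supermodular MLOP:** The factor 4 for MSSC is implicit in Bar-Noy et al. [4] and explicit in Feige, Lovász, and Tetali [11]. It was extended to general costs in [18] and [12]. The closest predecessor of our lower bounds is the $4-\epsilon$ hardness in [11], which uses disjoint copies of a covering instance with weights $1/i^2$. We take the idea of weighted copies from there.

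Our covering instance follows Feige [10] and Moshkovitz [14]. Our oracle instance adapts a construction of Nemhauser and Wolsey [16], with a random hidden set as in [19, 12]. Corrections of order $\pi^2/\ln^2n$ are classical for finite sections of Hardy's inequality [20]. We know of no earlier determination of the second term for MSSC. For submodular costs, which we do not treat, see [9, 1].

**Multiple Intents Ranking:** Azar, Gamzu, and Yin [2] introduced MIR and obtained the factor 4 for non-increasing weights. Bansal, Batra, Farhadi, and Tetali [3] introduced kernel rounding and obtained 4.642 for arbitrary weights. Sheng, Xu, and Zhang [17] recently reached 4 in that generality. Our kernel is a truncation of the harmonic kernel in [3], and Lemma 6 uses the independent-copy argument of [17].

Geometric discounts for repeated coverage are standard in information retrieval [7]. For *maximizing* concave coverage, tight factors were found by comparison with Poisson variables [6, 5], and we use such a comparison too. For $q$-gradual MIR with fixed $q\in(0,1)$, we know of no earlier constant factor below 4 and no earlier hardness factor.

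### 1.3 Preliminaries

We work with the residual cost $F(P)=f(V\setminus P)$. It is nonnegative, non-increasing, and supermodular, with $F(V)=0$. Supermodularity means that the decrease $F(P)-F(P\cup\{v\})$ is non-increasing in $P$. An ordering whose prefix of length $t$ is $P_t$ costs $\sum_{t=0}^{n-1}F(P_t)$. For MIR,
$$F(P)=\sum_e C_e(|P\cap e|),\qquad C_e(k)=\sum_{j>k}w_j(e).$$
Parallel hyper-edges are allowed. Throughout, we put
$$p=1-q,\qquad \rho=\sqrt q,\qquad \beta=\frac{2}{1+\rho}=\frac{2(1-\rho)}p .$$

We write $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the $L^2$ norm. The *counting function* of $\lambda_1\ge\dots\ge\lambda_r\ge0$ is $g(\lambda)=|\{i:\lambda_i>\lambda\}|$, defined for $\lambda>0$. It satisfies
$$\int_0^\infty g=\sum_i\lambda_i,\qquad \|g\|^2=\sum_{i,j}\min\{\lambda_i,\lambda_j\}=\sum_i(2i-1)\lambda_i. \tag{1}$$

## 2 Construction of Hard Instances

This section develops the tools for all our lower bounds.

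### 2.1 Weighted Copies

We first choose the weights of the copies.

**Lemma 1.** *Let $h$ be a large integer, $L=\ln h$, and $T=6\ln L$. In time polynomial in $h$ one can find positive multiples $c_1\ge\dots\ge c_N$ of $h^{-3}$, with $N\le4L^2h$, that have the following property. If $m$ is their counting function and $M(\lambda)=\int_0^Tm(e^u\lambda)\,du$, then*
$$\sum_ic_i\le L^{-3}\|m\|^2,\qquad \|M\|^2\ge\Big(4-\frac{4\pi^2}{L^2}-O(L^{-3})\Big)\|m\|^2 .$$

*Proof.* Put $\omega=\pi/(2L)$. Let $\varphi(y)=\sin\omega y$ on $[0,2L]$, and let $\varphi=0$ elsewhere. Then $\|\varphi\|^2=L$ and $\|\varphi'\|^2=\omega^2L$. Define
$$m_0(\lambda)=L^3\lambda^{-1/2}\varphi(\ln(1/\lambda)),\qquad\text{so that}\qquad\|m_0\|^2=L^7.$$

We round $m_0$ up to a counting function. The function $e^{y/2}\sin\omega y$ increases on $[0,2L-2]$, because $\tan2\omega>2\omega$. On $[2L-2,2L]$ it is at most $2\omega h$. Let $m_1$ equal $\pi L^2h$ on $(0,e^2/h^2)$ and equal $m_0$ elsewhere. Then $m_1$ is non-increasing, $m_1\ge m_0$, and $\|m_1\|^2\le L^7+O(L^4)$.

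Apart from finitely many points, $\lceil m_1\rceil$ is the counting function of $N=\lceil\pi L^2h\rceil$ numbers in $[e^2/h^2,1]$. Its norm is at most $\|m_1\|+1$. Locate these numbers by bisection and round them up to multiples $c_i$ of $h^{-3}$, adding at most $2h^{-3}$ to each. Each grows by a factor of at most $1+1/h$. Hence
$$m\ge m_0\ \text{ almost everywhere},\qquad L^7\le\|m\|^2\le(1+O(L^{-3}))L^7. \tag{2}$$
Since $m$ vanishes beyond 2, we have $\sum c_i=\int m\le\sqrt2\|m\|\le L^{-3}\|m\|^2$.

For the second claim, we use $\|\varphi(\cdot-u)-\varphi(\cdot-2)\|\le|u-2|\,\|\varphi'\|$, which gives
$$\int_0^\infty m_0(e^u\lambda)\,m_0(e^2\lambda)\,d\lambda=L^6e^{-u/2-1}\int_{\mathbb R}\varphi(y-u)\varphi(y-2)\,dy\ge L^7e^{-u/2-1}\Big(1-\frac{\omega^2(u-2)^2}2\Big).$$
The function $m_0(e^2\lambda)$ is nonnegative and has norm $L^{7/2}/e$. Taking its inner product with $M$ and applying the Cauchy–Schwarz inequality, we get
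$$\|M\|\ge L^{7/2}\int_0^Te^{-u/2}\Big(1-\frac{\omega^2(u-2)^2}2\Big)du\ge L^{7/2}\,(2-2L^{-3}-4\omega^2).$$
The last step uses $\int_0^\infty e^{-u/2}(u-2)^2du=8$. Squaring and applying (2) completes the proof. ∎

The next two lemmas bound the cost of an ordering from below and from above.

**Lemma 2.** *With the notation of Lemma 1, let $V_1,\dots,V_N\subseteq V$ be disjoint and let $\kappa>0$. Suppose that*
$$F(P)\ge\sum_ic_i\big(e^{-|P\cap V_i|/\kappa}-L^{-6}\big)_+\qquad\text{for all }P\subseteq V.$$
*Then every ordering costs at least $\kappa\|M\|^2/2$.*

*Proof.* Let $M_i(\lambda)$ be the length of the interval $\{u\in[0,T]:c_ie^{-u}>\lambda\}$, so that $M=\sum_iM_i$. For $z\ge0$, the part of this interval beyond $z$ has length $(M_i(\lambda)-z)_+$. Integrating over $\lambda$ gives
$$\int_0^\infty(M_i(\lambda)-z)_+\,d\lambda=c_i(e^{-z}-L^{-6})_+.$$
Take $z=|P_t\cap V_i|/\kappa$ and sum over $i$. This yields
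$$F(P_t)\ge G(t):=\int_0^\infty(M(\lambda)-t/\kappa)_+\,d\lambda .$$
The function $G$ is non-increasing, and $G(n)\le F(V)=0$. The cost is therefore at least $\int_0^\infty G(t)\,dt=\kappa\|M\|^2/2$. ∎

**Lemma 3.** *Let $B_1,\dots,B_r$ be disjoint sets of size $k$, and let $\lambda_1\ge\dots\ge\lambda_r\ge0$ have counting function $g$. Suppose that $F(B_1\cup\dots\cup B_j)\le\zeta+\sum_{i>j}\lambda_i$ for $0\le j\le r$. Then*
$$\mathrm{OPT}\le n\zeta+\frac k2\Big(\|g\|^2+\sum_i\lambda_i\Big).$$

*Proof.* Begin the ordering with $B_1,\dots,B_r$. By monotonicity, its cost is at most $n\zeta+k\sum_ii\lambda_i$. Now apply (1). ∎

### 2.2 A Covering Instance

Theorem 3 needs a covering instance whose error is inverse polylogarithmic. We derive one from two published results.

A *label cover* instance is a bipartite graph on $X\cup Y$ with an alphabet $\Sigma$, in which each edge carries a possibly partial map from $\Sigma$ to $\Sigma$. A labeling satisfies the edge $xy$ if its map sends the label of $x$ to the label of $y$. The value of the instance is the largest fraction of edges that can be satisfied. Its size $s$ bounds the numbers of vertices, edges, and labels.

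**Fact A** (Dinur and Steurer [8], building on [15]). *For every constant $c$, it is NP-hard to distinguish label cover instances of value 1 from those of value at most $(\ln s)^{-c}$. The graph may be taken to be biregular (see [15, 14]).*

**Fact B** (Lu [13]). *Given $d$, $\Sigma$, and $\eta>0$, one can construct a multiset $\mathcal G\subseteq[d]^\Sigma$ in time $(d|\Sigma|)^{O(1)}2^{O(\log^{3/2}(1/\eta))}$ with the following property. For every product set in $[d]^\Sigma$, the fraction of $\mathcal G$ that it contains is within $\eta$ of its density.*

**Lemma 4.** *Let $\delta=(\ln s)^{-7}$. Given $k$ and a hyper-graph $(U,E)$ with $|U|\le s^2$ and $s^{O(1)}$ hyper-edges, all nonempty, it is NP-hard to distinguish the following cases.*

- *Yes: some set of $k$ vertices meets every hyper-edge.*
- *No: every $S\subseteq U$ misses at least an $e^{-|S|/k}-\delta$ fraction of the hyper-edges.*

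*Proof.* Apply Fact A with soundness $\delta^3$. Let $d$ be the degree in $Y$, and number the edges at each $y\in Y$ by $[d]$. Take $\mathcal G$ from Fact B with $\eta=\delta/3$. It has size $s^{O(1)}$.

Put $U=X\times\Sigma$ and $k=|X|$. Create one hyper-edge for each pair $(y,g)\in Y\times\mathcal G$. It contains $(x,a)$ if, for some $b\in\Sigma$, the $g(b)$-th edge at $y$ leads to $x$ and maps $a$ to $b$.

Suppose that a labeling satisfies every edge. Then the $k$ pairs $(x,\text{label of }x)$ meet every hyper-edge, as one sees by taking $b$ to be the label of $y$. In particular, an empty hyper-edge certifies that the value is below 1, so we may assume there is none.

Now suppose that the value is at most $\delta^3$. Fix $S\subseteq U$, and put
$$S_x=\{a:(x,a)\in S\},\qquad z=|S|/k,\qquad H=\ln(3/\delta).$$
We may assume $z\le H$, since otherwise there is nothing to prove. Let $\theta_{y,b}$ be the fraction of edges $xy$ at $y$ that map some member of $S_x$ to $b$. Put $z_y=\sum_b\theta_{y,b}$ and $\theta_y=\max_b\theta_{y,b}$. By biregularity, $\mathbb E_y[z_y]\le z$.

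Label each $y$ by a maximizing $b$, and label each $x$ by a random member of $S_x$ when this set is nonempty. For any $K>0$, at most an $H/K$ fraction of the edges have $|S_x|>K$. Hence $\delta^3\ge(\mathbb E_y[\theta_y]-H/K)/K$. Choosing $K=\sqrt{H/\delta^3}$ gives $\mathbb E_y[\theta_y]\le2\sqrt{H\delta^3}$.

For fixed $y$, the functions $g\in[d]^\Sigma$ whose hyper-edge would miss $S$ form a product set. Its density is
$$\prod_b(1-\theta_{y,b})\ge e^{-z_y}-H\theta_y-\delta/3 .$$
To verify this bound, note that the right side is negative if $z_y>H$. Otherwise, the inequality $0\le e^{-\theta}-(1-\theta)\le\theta^2$ shows that the product is at least $e^{-z_y}-\sum_b\theta_{y,b}^2\ge e^{-z_y}-H\theta_y$.

By Fact B and Jensen's inequality, $S$ misses at least a fraction $e^{-z}-2(H\delta)^{3/2}-2\delta/3$ of the hyper-edges. For large $s$ this is at least $e^{-z}-\delta$. ∎

## 3 Multiple Intents Ranking Problem

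Throughout this section $q\in(0,1)$ is a fixed rational number.

### 3.1 Lower Bound

We prove Theorem 1. Take $(U,E)$ from Lemma 4 and the weights of Lemma 1 with $h=s$. Form $N$ disjoint copies of $(U,E)$, and replace each vertex by $s$ clones that lie in the same hyper-edges. Let $V_i$ be the vertex set of copy $i$. Give every hyper-edge of that copy the weights
$$w_j=\frac{c_i}{|E|}\,p\,q^{j-1}.$$
The instance is $q$-geometric and has polynomial size. Copy $i$ contributes
$$c_i\,\mathbb E_e\big[q^{|P\cap e|}-q^{|e|}\big]\ \ge 0 \tag{3}$$
to $F(P)$, where $e$ is a uniformly random hyper-edge of the copy. Note that $|e|\ge s$. Asymptotic notation below refers to $s\to\infty$.

**The No case.** Keep each element of $P\cap V_i$ independently with probability $p$. Let $S\subseteq U$ consist of the vertices that have a kept clone. Then $q^{|P\cap e|}$ is the probability that $S$ misses the original of $e$, and $\mathbb E|S|\le p|P\cap V_i|$. Lemma 4 and Jensen's inequality give
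$$\mathbb E_e\big[q^{|P\cap e|}\big]\ge e^{-p|P\cap V_i|/k}-\delta .$$
Since $\delta+q^s\le L^{-6}$, Lemma 2 applies with $\kappa=k/p$. By Lemma 1,
$$\mathrm{OPT}\ge\Big(\frac4p-o(1)\Big)\frac{k\|m\|^2}2. \tag{4}$$

**The Yes case.** Let $R$ be a set of $k$ vertices meeting every hyper-edge. For $i\le N$ and $j\le s$, form a block from the $j$-th clones of $R$ in copy $i$, and give it the value $c_ipq^{j-1}$. List all blocks by decreasing value.

Once the first $j$ blocks of copy $i$ are placed, (3) is at most $c_iq^j$. This equals $c_iq^s$ plus the values of the unplaced blocks of that copy. Thus Lemma 3 applies with $\zeta=q^s\sum_ic_i$.

The counting function of the values is $g(\lambda)=\sum_{j\le s}m\big(\lambda/(pq^{j-1})\big)$. By the triangle inequality,
$$\|g\|\le\sum_{j\ge1}\sqrt{pq^{j-1}}\;\|m\|=\frac{\sqrt p}{1-\rho}\,\|m\|.$$
The values sum to at most $\sum_ic_i=o(\|m\|^2)$, and $nq^s\to0$. Therefore
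$$\mathrm{OPT}\le\Big(\frac p{(1-\rho)^2}+o(1)\Big)\frac{k\|m\|^2}2. \tag{5}$$

The ratio of the bounds (4) and (5) tends to $4(1-\rho)^2/p^2=4/(1+\sqrt q)^2$. This proves Theorem 1. ∎

### 3.2 Randomized Rounding Algorithm

Extend $C_e$ to $[0,|e|]$ by linear interpolation. It is convex because the weights are non-increasing. Let $x_v(t)$ be the fraction of $v$ at position $t$, and write $X_v(t)=\sum_{t'\le t}x_v(t')$ and $X_e=\sum_{v\in e}X_v$. The following relaxation can be written as a linear program of polynomial size.
$$\text{Minimize}\quad\sum_e\sum_{t=0}^{n-1}C_e(X_e(t))\qquad\text{subject to}\quad (x_v(t))_{v\in V,\,t\in[n]}\ \text{ being doubly stochastic.}$$
Fix an optimal solution, and let $\mathrm{LP}_e$ be the contribution of $e$ to its value. Extend $X_v$ linearly between integers, and put $X_v(t)=1$ for $t\ge n$. Then $\sum_vX_v(t)=\min\{t,n\}$.

**Algorithm Description:** For every vertex $v$, define
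$$Z_v(t)=\frac2p\int_{\rho t}^tX_v(u)\,\frac{du}u .$$
Draw independent uniform numbers $\theta_v\in(0,1)$, and let $\tau_v$ be the first time at which $Z_v$ reaches $\theta_v$. Output the vertices in increasing order of $\tau_v$.

The function $Z_v$ is continuous and non-decreasing. It starts at 0 and equals $\ln(1/q)/p>1$ for $t\ge n/\rho$. Hence $\tau_v$ is well defined, with distribution function $\min\{1,Z_v\}$, and ties have probability zero. At any time $t$, the densities of the $\tau_v$ sum to at most
$$\sum_vZ_v'(t)=\frac2{pt}\sum_v\big(X_v(t)-X_v(\rho t)\big)\le\beta. \tag{6}$$

### 3.3 Analysis

Fix a hyper-edge $e$. Write $C=C_e$ and $w_j=w_j(e)$, and let $\nu(t)=|\{v\in e:\tau_v\le t\}|$. Let $\mu_t$ be the probability measure on $[\rho t,t]$ with density $2u/(pt^2)$.

**Lemma 5.** *For every $t>0$, we have $\mathbb E[C(\nu(t))]\le\int C(X_e(u))\,d\mu_t(u)$.*

*Proof.* Let $A=\{v\in e:Z_v(t)\ge1\}$. These vertices are certain to appear by time $t$. Put $r=|e\setminus A|$. If $r=0$ the left side vanishes, so assume $r\ge1$.

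Let $d_j=w_{|A|+j}$ for $j\le r$, and $d_j=q^{j-r}d_r$ for $j>r$. Define $D(k)=C(|A|)-\sum_{j\le k}d_j$ for integers $k\ge0$, and interpolate linearly. Then $D$ is bounded and convex, and $D(x)=C(|A|+x)$ on $[0,r]$. Since $qd_j\le d_{j+1}\le d_j$, all integers $k,i\ge0$ satisfy
$$\frac{1-q^i}p\,d_{k+1}\le D(k)-D(k+i)\le i\,d_{k+1}.$$
Let $\mathrm{Poi}(z)$ and $\mathrm{Ber}(z)$ denote Poisson and Bernoulli variables of mean $z$. Substitute $i=\mathrm{Poi}(z)$ and use $\mathbb E[q^{\mathrm{Poi}(z)}]=e^{-pz}$. Whenever the Bernoulli parameter is at most 1, we obtain
$$\mathbb E\,D(k+\mathrm{Ber}(z))\le\mathbb E\,D(k+\mathrm{Poi}(z)), \tag{7a}$$
$$\mathbb E\,D(k+\mathrm{Poi}(z))\le\mathbb E\,D\Big(k+\mathrm{Ber}\Big(\frac{1-e^{-pz}}p\Big)\Big). \tag{7b}$$
These hold for every $k$, so they can be applied to independent summands one at a time.

Put $\Phi(z)=\mathbb E\,D(\mathrm{Poi}(z))$. It is convex, since $\Phi''$ is an expected second difference of $D$. Let $X=\sum_{v\in e\setminus A}X_v$. The variable $\nu(t)-|A|$ is a sum of independent variables $\mathrm{Ber}(Z_v(t))$ over $v\in e\setminus A$. By (7a), $\mathbb E[C(\nu(t))]$ is at most the left side of
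$$\Phi\Big(\frac2p\int_{\rho t}^tX(u)\,\frac{du}u\Big)\le\int D(X(u))\,d\mu_t(u). \tag{8}$$
Moreover, $D(X(u))\le C(X_e(u))$ because $|A|+X(u)\ge X_e(u)$. It therefore suffices to prove (8) for every non-decreasing $X:[\rho t,t]\to[0,r]$.

For $\xi$ uniform in $[0,1)$, we have $X=\mathbb E\lfloor X+\xi\rfloor$ and $D(X)=\mathbb E\,D(\lfloor X+\xi\rfloor)$. By the convexity of $\Phi$, we may thus assume that $X$ is integer-valued. There are then times $\rho t\le t_1\le\dots\le t_r\le t$ such that $X(u)=|\{j:t_j\le u\}|$ almost everywhere.

The argument of $\Phi$ in (8) is now $\sum_jz_j$, where $z_j=\frac2p\ln(t/t_j)$. The kernel was chosen so that
$$\frac{1-e^{-pz_j}}p=\frac{1-(t_j/t)^2}p=\mu_t([t_j,t]).$$
Let $B_1,\dots,B_r$ be independent Bernoulli variables with these means. By (7b),
$$\Phi\Big(\sum_jz_j\Big)\le\mathbb E\,D\Big(\sum_jB_j\Big)\le\mathbb E\sum_jd_j(1-B_j)=\sum_jd_j\,\mu_t([\rho t,t_j))=\int D(X)\,d\mu_t .$$
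The second inequality holds because $D(k)$ is the sum of the $r-k$ smallest of $d_1,\dots,d_r$. ∎

**Lemma 6.** *The expected cost of $e$ is at most $\beta\int_0^\infty\mathbb E[C(\nu(t))]\,dt+C(0)/2$.*

*Proof.* Let $K_v$ be the number of vertices of $e$ placed strictly before $v$. The cost of $e$ is $\sum_{v\in V}C(K_v)$. Let $(\theta'_v,\tau'_v)$ be an independent copy of $(\theta_v,\tau_v)$. By (6),
$$\sum_v\mathbb E[C(\nu(\tau_v'))]\le\beta\int_0^\infty\mathbb E[C(\nu(t))]\,dt .$$

If $v\notin e$, then $\nu(\tau'_v)$ has the same distribution as $K_v$. If $v\in e$, exchanging the two copies shows that $\nu(\tau'_v)$ has the distribution of $K_v+\mathbf 1[\theta'_v\le\theta_v]$. In that case
$$\mathbb E[C(K_v)]-\mathbb E[C(\nu(\tau'_v))]=\mathbb E[\theta_v\,w_{K_v+1}]\le\tfrac12\,\mathbb E[w_{K_v+1}].$$
The last step is Chebyshev's integral inequality: when the other thresholds are fixed, $w_{K_v+1}$ is non-increasing in $\theta_v$. Summing over $v$ and using $\sum_{v\in e}w_{K_v+1}=C(0)$ proves the lemma. ∎

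*Proof of Theorem 2.* Since $\int_u^{u/\rho}2u/(pt^2)\,dt=\beta$, Lemma 5 gives
$$\int_0^\infty\mathbb E[C(\nu(t))]\,dt\le\beta\int_0^nC(X_e(u))\,du\le\beta\Big(\mathrm{LP}_e-\frac{C(0)}2\Big).$$
The second step is the trapezoid bound. It applies because $C(X_e(u))$ is convex between consecutive integers and vanishes at $u=n$. By Lemma 6, the total expected cost is at most
$$\beta^2\,\mathrm{OPT}-\tfrac12(\beta^2-1)F(\emptyset).$$

The last term absorbs the errors of finite precision. It suffices to sample the cell containing each $\tau_v$ in a grid of mesh $\eta$ on $[0,n/\rho]$. By (6), the probability that some two vertices share a cell is at most $n\beta\eta$. No ordering costs more than $nF(\emptyset)$, so an inverse polynomial mesh and inverse polynomial sampling error are enough. ∎

## 4 Supermodular Linear Ordering

### 4.1 Greedy Algorithm

The greedy algorithm repeatedly appends an element that decreases $F$ the most. We state the main estimate for sequences, since we will use it twice.

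**Lemma 7.** *Let $r$ be large, let $\lambda_1\ge\dots\ge\lambda_r\ge0$, and put $a_t=\sum_{i>t}\lambda_i$. Suppose that $o_0=a_0$ and $o_j\ge(a_t-j\lambda_{t+1})_+$ for all $0\le j,t<r$. Then*
$$2\sum_{t<r}a_t-a_0\le\Gamma(r)\Big(2\sum_{j<r}o_j-a_0\Big),\qquad\text{where}\quad\Gamma(r)=4-\frac{4\pi^2}{\ln^2r}+O\Big(\frac{\ln\ln r}{\ln^3r}\Big).$$

*Proof.* The case $a_0=0$ is trivial, so scale to $a_0=1$. Put $o_r=0$, and define
$$A(\lambda)=\sum_{i:\lambda_i\le\lambda}\lambda_i,\qquad \hat A(\lambda)=\min_{0\le j\le r}(o_j+j\lambda).$$
If $A(\lambda)>0$, then $A(\lambda)=a_t$ for some $t$ with $\lambda_{t+1}\le\lambda$. Also $A(\lambda)\le r\lambda$. Hence $A\le\hat A\le\min\{r\lambda,1\}$.

Let $\varphi(y)=e^{-y/2}\hat A(e^y)$ for $y\in\mathbb R$. By (1),
$$\|\varphi\|^2\ge\int_0^\infty\frac{A(\lambda)^2}{\lambda^2}\,d\lambda=\sum_{i,j}\min\{\lambda_i,\lambda_j\}=2\sum_{t<r}a_t-1\ge1. \tag{9}$$

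The derivative $g=\hat A'$ is non-increasing, takes values in $\{0,\dots,r\}$, and has integral 1. Furthermore,
$$\int_0^\infty(g-j)_+=\max_{\lambda\ge0}\big(\hat A(\lambda)-j\lambda\big)\le o_j .$$
Using the identity $g^2=g+2\sum_{j\ge1}(g-j)_+$, we get
$$2\sum_{j<r}o_j-1\ge\|g\|^2=\int_{\mathbb R}\Big(\varphi'+\frac\varphi2\Big)^2=\|\varphi'\|^2+\frac{\|\varphi\|^2}4. \tag{10}$$
The cross term vanishes because $\varphi$ tends to zero at $\pm\infty$. Already (9) and (10) give the factor 4. To improve it we bound $\|\varphi'\|$ from below.

Put $L=\ln r$ and $\eta=L^{-2}$. Since $\varphi(y)\le\min\{re^{y/2},e^{-y/2}\}$, the function $(\varphi-\eta)_+$ is supported in an interval of length $\ell=2L+8\ln L$. The same bound gives $\|\min\{\varphi,\eta\}\|^2\le\eta^2(\ell+2)=O(L^{-3})$.

Wirtinger's inequality says that an absolutely continuous function $\psi$ supported in an interval of length $\ell$ satisfies $\|\psi'\|\ge(\pi/\ell)\|\psi\|$. Together with $\|\varphi\|\ge1$, it yields
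$$\|\varphi'\|\ge\frac\pi\ell\,\|(\varphi-\eta)_+\|\ge\frac\pi\ell\,\big(1-O(L^{-3/2})\big)\|\varphi\| .$$
The right side of (10) is therefore at least $\frac14\big(1+\pi^2/L^2-O(L^{-3}\ln L)\big)\|\varphi\|^2$. Combining this with (9) proves the lemma. ∎

*Proof of the upper bound in Theorem 3.* Let $P_t$ and $P_t^*$ be the greedy and optimal prefixes. Put $a_t=F(P_t)$, $\lambda_t=a_{t-1}-a_t$, and $o_j=F(P^*_j)$. By supermodularity and the greedy rule, the $\lambda_t$ are non-increasing. For the same reasons, as in [12],
$$o_j\ge F(P_j^*\cup P_t)\ge a_t-j\lambda_{t+1}.$$
Lemma 7 with $r=n$ now gives $\sum_ta_t\le\Gamma(n)\sum_jo_j$, since $\Gamma(n)\ge1$. ∎

### 4.2 Min Sum Set Cover

We prove the lower bound in Theorem 3. Fix a large integer $K$. Take $(U,E)$ from Lemma 4 and the weights of Lemma 1 with $h=s^K$. Form $N$ disjoint copies of $(U,E)$, and repeat each hyper-edge of copy $i$ exactly $h^3c_i$ times. This is an MSSC instance of polynomial size. We divide all costs by $h^3|E|$.

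In the Yes case, apply Lemma 3 to the $N$ covers, with values $c_i$ and $\zeta=0$. It gives
$$\mathrm{OPT}\le(1+L^{-3})\,k\|m\|^2/2. \tag{11}$$
In the No case, $\delta\le L^{-6}$ for large $s$, so Lemma 2 gives $\mathrm{OPT}\ge k\|M\|^2/2$. By Lemma 1, the gap is at least $4-4\pi^2/L^2-O(L^{-3})$.

Since $n\le4L^2hs^2$, we have $\ln n\le(1+2/K+o(1))L$. The gap is thus at least
$$4-\frac{4\pi^2(1+2/K)^2+o(1)}{\ln^2n}.$$
Choosing $K$ large in terms of $\epsilon$ completes the proof of Theorem 3. ∎

### 4.3 Value Queries

We now prove Theorem 4. Note that $n\ge e^\Lambda$ is large.

**Upper bound.** If $\ln Q\le\ln^3n$, then $\Lambda=\ln n-O(\ln\ln n)$. In this case the greedy algorithm suffices, and it makes at most $n^2$ queries.

Otherwise, let $k=\lfloor\ln Q/\Lambda^2\rfloor\ge1$, so that $\ln(n/k)=\Lambda+O(\ln\Lambda)$. For each set $P$ of size $k$, build an ordering as follows.

1. Place $P$ first, in an order that minimizes the first $k$ terms of the cost.
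2. Repeatedly append a block of $k$ elements that decreases $F$ the most. The last block may be smaller.

Output the cheapest of these orderings. The number of sets of size at most $k$ is at most $W=(en/k)^k\le Q^{1/4}$, so the algorithm makes $O(nW^2)\le Q$ queries.

Consider the ordering built from $P=P^*_k$, and let $r=\lceil n/k\rceil-1$. Let $a_t$ be the residual cost after $t$ blocks have been appended, and put $o_j=F(P^*_{(j+1)k})$ for $j<r$. The argument of Section 4.1, applied to blocks, verifies the hypotheses of Lemma 7. Since $\Gamma(r)\ge3$, the lemma gives
$$a_0+\sum_ta_t\le\Gamma(r)\sum_jo_j.$$
Put $\Delta=\sum_{t<k}F(P_t^*)-ka_0\ge0$. The ordering costs at most $\Delta+k(a_0+\sum_ta_t)$, whereas $\mathrm{OPT}\ge\Delta+k\sum_jo_j$. The ratio is at most $\Gamma(r)$, which has the required form.

**Lower bound.** Apply Lemma 1 with $h=\lfloor n/(\Lambda^{16}\ln Q)\rfloor$, so that $L=\Lambda-O(\ln\Lambda)$. Put
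$$\delta=L^{-6}=e^{-T},\qquad b=\lceil3\log_2Q\rceil,\qquad k=\lceil b/\delta\rceil,\qquad d=\lceil2eTk/b\rceil.$$
Then $Nkd=O(hL^{15}\ln Q)\le n$. Choose disjoint sets $V_1,\dots,V_N\subseteq V$ of size $kd$, and a uniformly random $k$-subset $R_i$ of each $V_i$.

Let $\psi(x)=e^{-x/k}$ on $[0,b]$, and continue it along its tangent by $\psi(x)=e^{-b/k}(1-(x-b)/k)$ on $[b,k]$. This function is positive, decreasing, and convex. It satisfies $\psi(x)\le e^{-x/k}$ and $\psi(k)\le\delta$. Define
$$F_1(P)=\sum_ic_i\big(e^{-|P\cap V_i|/k}-\delta\big)_+,$$
$$F_2(P)=\sum_ic_i\big(\psi(|P\cap R_i|)\,e^{-|P\cap (V_i\setminus R_i)|/k}-\delta\big)_+ .$$

Both functions vanish at $V$. Both are also non-increasing and supermodular, by the following three observations about nonnegative, non-increasing, supermodular functions.

- The class contains every nonnegative, decreasing, convex function of $|P\cap S|$, for fixed $S$.
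- It is closed under products. When $v$ is added to $P$, the product $GH$ decreases by $H(P)$ times the decrease of $G$, plus $G(P\cup\{v\})$ times the decrease of $H$. All four factors are nonnegative and non-increasing in $P$.
- It is closed under $G\mapsto(G-\delta)_+$. The new decrease is the minimum of the old decrease and $(G(P)-\delta)_+$.

Fix a set $P$. The $i$-th terms of $F_1(P)$ and $F_2(P)$ can differ only if $|P\cap V_i|<kT$ and $|P\cap R_i|>b$. A union bound over the $b$-subsets of $P\cap V_i$ shows that this has probability at most
$$\Big(\frac{ekT}{bd}\Big)^b\le2^{-b}\le Q^{-3}.$$

Now fix the random bits of an algorithm and run it on $F_1$. Its queries and the prefixes of its output are at most $2Q$ sets, and none of them depends on the $R_i$. With probability at least $1-2QN/Q^3\ge1-2n^{-3}$, the two functions agree on all these sets. In that event the algorithm returns the same ordering on $F_2$, at the same cost. By Lemma 2 applied to $F_1$, this cost is at least $k\|M\|^2/2$.

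On the other hand, Lemma 3 applied to $R_1,\dots,R_N$ shows that the optimum for $F_2$ always satisfies (11). Averaging over the random bits, we find a choice of the $R_i$ on which the expected ratio is at least
$$(1-2n^{-3})\,\frac{\|M\|^2}{(1+L^{-3})\|m\|^2}\ge4-\frac{4\pi^2}{\Lambda^2}-O\Big(\frac{\ln\Lambda}{\Lambda^3}\Big).$$
This proves Theorem 4. ∎
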